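\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Discrete Locally Optimal Load Balancing:\\ Polynomial Time in General,\\ Faster than Maximal Matching for Small Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
In \emph{discrete locally optimal load balancing}, every node of a graph of maximum degree $\Delta$ starts with at most $L$ indivisible tokens, and the tokens must be moved so that no two neighbours differ in load by more than $1$. Feuilloley, Hirvonen, and Suomela (2015) solved this problem in $O(L^3\Delta^L)$ communication rounds and asked whether $\poly(L,\Delta)$ rounds suffice. Even for $L=2$, the known solution is to find a bipartite maximal matching, which takes $\Omega(\Delta)$ rounds.

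We give a deterministic algorithm in the LOCAL model that runs in
\[
    2^{O\left(\sqrt{\log(L\Delta)\,\log(L\log\Delta)}\right)}
\]
rounds, regardless of the number of nodes. This is always polynomial in $L$ and $\Delta$, and it is $\Delta^{o(1)}$ whenever $L=\Delta^{o(1)}$. For such loads, the problem is therefore strictly easier than bipartite maximal matching. The main step is to show that in a $2$-coloured graph, $2^{O(\sqrt{\log\Delta\log\log\Delta})}$ rounds suffice to match white nodes with nearby, but not necessarily adjacent, black nodes so that every edge has a matched endpoint.

\section{Introduction}

We show that indivisible load can be balanced locally in time polynomial in the maximum load and the maximum degree. For small loads, our algorithm is also asymptotically faster than any algorithm for the matching problem on which the previous solution was built.

\subsection{The problem}

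Let $G=(V,E)$ be a graph of maximum degree at most $\Delta$, in which node $v$ holds $x(v)\in\{0,1,\dotsc,L\}$ tokens. We have to find new loads $y\colon V\to\{0,1,\dotsc,L\}$, together with an integer flow $f(u,v)=-f(v,u)$ on the edges, such that
\[
    y(v)=x(v)+\sum_{u:\,\{u,v\}\in E}f(u,v) \quad\text{for all } v\in V,
    \qquad
    |y(u)-y(v)|\le 1 \quad\text{for all } \{u,v\}\in E.
\]
This problem is due to Feuilloley, Hirvonen, and Suomela~\cite{FHS}. Like them, we call it \emph{discrete load balancing}, and we speak of \emph{fractional} load balancing if $y$ and $f$ may take real values. We assume that $L,\Delta\ge2$, as the other cases are trivial.

\subsection{Local algorithms}

We use the deterministic LOCAL model~\cite{Linial}. The nodes have unique identifiers, they know $L$ and $\Delta$, and in each round they can exchange messages of any size with their neighbours. Our running times are functions of $L$ and $\Delta$ alone. They depend neither on $n=|V|$ nor on the size of the identifiers.

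In this setting, fractional load balancing is possible in $O(L^3\log\Delta)$ rounds, and discrete load balancing in $O(L^3\Delta^L)$ rounds~\cite{FHS}. The central question left open in that work is whether the discrete problem has a $\poly(L,\Delta)$-time algorithm. Brandt et al.~\cite{BKRSU} repeat the question and record the conjecture that the answer is no.

\subsection{Balancing with matchings}\label{ssec:intro-matching}

Consider the smallest case, $L=2$. Call the nodes of load $2$ white and the nodes of load $0$ black. We can find a maximal matching among the white--black edges, and move a token across each matched edge. This takes $O(\Delta)$ rounds~\cite{HKP}. The matching cannot be found in $o(\Delta)$ rounds independently of $n$, even though the $2$-colouring is given~\cite{BBHORS}. One might thus expect load balancing to need linear time in $\Delta$ already for $L=2$.

However, a token does not have to stop after one edge. The following object serves equally well.

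\begin{definition}
Let $H$ be a \emph{$2$-coloured graph}: each node is labelled white or black, and each edge joins a white node to a black node. A \emph{long-range matching} in $H$ is a set of disjoint pairs, each consisting of a white node and a black node. It has \emph{range} $\lambda$ if the two nodes of each pair are within distance $\lambda$ in $H$. It is \emph{covering} if every edge of $H$ has an endpoint that belongs to a pair.
\end{definition}

A covering long-range matching of range $1$ is precisely a maximal matching.

\subsection{Contributions}

Our first result is that a longer range removes the linear-in-$\Delta$ barrier:

\begin{restatable}{theorem}{thmmatching}\label{thm:matching}
In $2$-coloured graphs of maximum degree at most $\Delta$, where $\Delta\ge3$, a deterministic LOCAL algorithm can find a covering long-range matching in $2^{O(\sqrt{\log\Delta\log\log\Delta})}$ rounds. The range of the matching satisfies the same bound.
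\end{restatable}

This takes care of $L=2$. Our main result covers all loads:

\begin{restatable}{theorem}{thmmain}\label{thm:main}
For all $L,\Delta\ge2$, a deterministic LOCAL algorithm can solve discrete load balancing with maximum load $L$ in graphs of maximum degree at most $\Delta$ in
\[
    2^{O\left(\sqrt{\log(L\Delta)\,\log(L\log\Delta)}\right)}
\]
rounds.
\end{restatable}

\begin{corollary}\label{cor:main}
In the deterministic LOCAL model, discrete load balancing can be solved
\begin{enumerate}[label=(\alph*),noitemsep]
    \item in $\Delta^{\varepsilon}(L\log\Delta)^{O(1/\varepsilon)}$ rounds for every $0<\varepsilon\le1$, and hence in $\poly(L,\Delta)$ rounds,
    \item in $\Delta^{o(1)}$ rounds if $L=\Delta^{o(1)}$,
    \item in $2^{O(\sqrt{\log\Delta\log\log\Delta})}$ rounds if $L\le\polylog(\Delta)$ and $\Delta\ge3$.
\end{enumerate}
\end{corollary}

Part (a) follows from the inequality $C\sqrt{AB}\le\varepsilon A+C^2B/(4\varepsilon)$, and the other parts follow by substitution. Part (a) answers the open question of~\cite{FHS}. Part (b) shows that for $L=\Delta^{o(1)}$, load balancing is strictly easier than bipartite maximal matching.

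The proofs have three ingredients.
\begin{itemize}
    \item \emph{Lotteries with compensation.} We start from a solution in which every token has been promised to many nodes, and we reduce this overbooking with a sequence of deterministic lotteries. The winners have to pay the losers. A node that keeps losing doubles its wealth each time, until it can afford to supply all nodes with which it is in conflict.
    \item \emph{Groups with a safe reserve.} The lotteries leave a small amount of overbooking. To absorb it, we collect the nodes into groups, each of which has a reserve of nodes that are in no conflict at all.
    \item \emph{A slowly varying baseline.} For general $L$, we release the tokens one layer at a time. The loads stay close to a function that changes very little from node to node, and two applications of Theorem~\ref{thm:matching} remove the remaining imbalance.
\end{itemize}
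The results are asymptotic. The constants in the exponents are large, and we make no attempt to optimise them or to keep the messages short.

\section{Related work}

\paragraph{Locally optimal load balancing.}

To our knowledge, the $O(L^3\Delta^L)$ bound of Feuilloley et al.~\cite{FHS} is the best published bound for general graphs that does not depend on $n$. Their algorithm computes maximal matchings between tokens and empty slots, in virtual graphs of degree $O(L\Delta^L)$. They also prove that the complexity on paths and cycles is $\Theta(L)$, and that \emph{careful} algorithms, which send at most $\poly(L)$ tokens over an edge per round, need $\Delta^{\Omega(L)}$ rounds. Our algorithm is not careful in this sense.

\paragraph{Token dropping and stable orientations.}

Brandt et al.~\cite{BKRSU} study two related problems in which each edge can carry only one token. They give polynomial upper bounds, and they prove $\Omega(\Delta)$ lower bounds for stable orientations and for token dropping with two levels. They note that these problems would be strictly easier than load balancing if the conjecture above were true. For $L=\Delta^{o(1)}$, Corollary~\ref{cor:main} gives a separation in the opposite direction. We borrow from their work the idea of adding at most one token per node and repairing the solution before adding more.

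\paragraph{Relaxed matchings.}

The lower bound for maximal matching is due to Balliu et al.~\cite{BBHORS}. Brandt and Olivetti~\cite{BO} give tight bounds for variants in which a node may have several partners. In particular, a constant number of partners does not remove the linear dependence on $\Delta$. In those variants partners are adjacent. In Theorem~\ref{thm:matching} each node has at most one partner, and it is the adjacency that we relax.

\paragraph{Local rounding.}

Almost-maximal fractional matchings can be found quickly~\cite{KVY}. We use the standard doubling procedure for this purpose; see e.g.\ Fischer~\cite{Fischer}. Local rounding methods~\cite{HKP,Fischer,FGGKR} turn fractional solutions into integral ones while approximately preserving a global objective, such as the size of a matching. To satisfy every constraint, they are then repeated a number of times that grows with $n$. Our rounding step may fail at an individual node, but it preserves a guarantee for every edge.

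\paragraph{Clustering.}

Our groups grow by repeated merging, as the fragments do in distributed spanning tree algorithms~\cite{GHS}. Each merging step uses the fact that a weak $2$-colouring gives a partition into small-diameter clusters of size at least two in constant time; cf.\ \AA strand et al.~\cite{APRSU}. The form of our running time comes from balancing the depth of a recursion against its cost per level, as in the network decomposition of Awerbuch et al.~\cite{AGLP}.

\paragraph{Iterative balancing.}

Randomised balancing over matchings reaches a constant global discrepancy~\cite{SS,BEF}, and deterministic deals between neighbours can be used to reach a locally optimal state~\cite{DDK}. The running times of these processes depend on global parameters of the network, such as its size or its spectral gap.

\section{Auxiliary results}

All logarithms are to base $2$. For integers $R\ge1$ and $\Delta\ge2$, define
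\[
    a=\log(2R\Delta),\qquad b=\log(Ra),\qquad \Phi(R,\Delta)=2^{\sqrt{ab}}.
\]
We have $a\ge2$ and $1\le b\le2a$, and hence
\begin{equation}\label{eq:phi}
    \Phi(R,\Delta)>2
    \qquad\text{and}\qquad
    Ra=2^b\le\Phi(R,\Delta)^2.
\end{equation}
In particular, any fixed polynomial in $R$ and $\log\Delta$ is bounded by $\Phi(R,\Delta)^{O(1)}$. All hidden constants are absolute.

The \emph{diameter} of a set of nodes is the largest distance between two of its members, measured in the whole graph; the set need not be connected. We often run algorithms on virtual graphs whose vertices are sets of nodes. If the sets have diameter at most $w$, and adjacent sets are within distance $w$, then a virtual round takes $O(w)$ real rounds. Moving a token means adding one unit of flow along a shortest path. Any number of tokens can be moved over distance $w$ in $O(w)$ rounds. Arbitrary choices are resolved with the identifiers.

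\subsection{Allocating many tickets}\label{ssec:fine}

In Sections \ref{ssec:fine}--\ref{ssec:pairs}, $\Gamma$ is a graph of maximum degree at most $\delta$, where $\delta\ge2$. Each vertex is white or black, and here adjacent vertices may have the same colour. Fix an integer $R\ge1$. A \emph{conflict} is a pair of vertices of opposite colours within distance $R$.

A \emph{ticket} is a bookkeeping object with an \emph{issuer} and a \emph{holder}. Its colour is the colour of its issuer. Informally, a white ticket is a promise of a token, and a black ticket is a promise of room for a token.

\begin{definition}
A \emph{$(c,d)$-allocation of range $\lambda$} is a set of tickets such that
\begin{enumerate}[label=(\roman*),noitemsep]
    \item each vertex issues at most $c$ tickets,
    \item the issuer and the holder of each ticket have opposite colours and are within distance $\lambda$,
    \item in each conflict, at least one of the two vertices holds at least $d$ tickets.
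\end{enumerate}
\end{definition}

Our aim is a $(c,1)$-allocation with a small $c$. We start with the case in which $d$ is so large that rounding errors do no harm.

\begin{lemma}\label{lem:fine}
For any integer $d\ge R^2\delta$, a $(6Rd,d)$-allocation of range $R^2$ can be found in $O(R^3\log\delta)$ rounds.
\end{lemma}

\begin{proof}
Each vertex issues $6Rd$ tickets and initially holds them itself. During the procedure a vertex may hold tickets of both colours. At the end, we discard every ticket whose holder has the colour of the ticket.

All vertices are initially \emph{open}, and some will later be \emph{closed}. There are stages $r=1,\dotsc,R$, with the following invariant: before stage $r$, no two open vertices of opposite colours are at distance less than $r$.

In stage $r$, let $F$ be the graph that joins the open vertices of opposite colours at distance exactly $r$. Its degree is at most $\delta^r$. For each edge of $F$, fix a shortest path in $\Gamma$ between its endpoints. By the invariant, all interior vertices of these paths are closed.

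We first compute a fractional matching $\mu$ in $F$. Write $\mu[v]$ for the total weight of the edges at $v$. Start with weight $\delta^{-r}$ on each edge, and repeat the following $\lceil r\log\delta\rceil$ times: double the weight of each edge $\{u,v\}$ with $\mu[u]<1/2$ and $\mu[v]<1/2$. This maintains $\mu[v]\le1$. At the end, each edge has an endpoint $v$ with $\mu[v]\ge1/2$, for otherwise it was doubled every time and has weight at least $1$.

For each edge $\{u,v\}$ of $F$, imagine that an amount $4d\mu(u,v)$ of the colour of $u$ travels from $u$ to $v$, and the same amount of the colour of $v$ travels from $v$ to $u$. Both follow the fixed path, one hop per step, for $r$ steps. For each step, each directed edge of $\Gamma$, and each colour, we round the total amount up to an integer and send that many tickets. After step $r$, we close all open vertices with $\mu[v]\ge1/2$. This restores the invariant.

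We have to check that the senders have enough tickets. An open vertex sends only in the first step of a stage, and only tickets of its own colour. It sends at most $4d+\delta\le5d$ of them per stage, so it always retains at least $d$. In the stage in which it is closed, it receives at least $4d\mu[v]\ge2d$ tickets of the opposite colour.

A closed vertex sends nothing in the first step of a stage. In any later step, the imagined amount of a colour that leaves it equals the amount that entered it in the previous step. Hence it sends at most $\delta$ more tickets of that colour than it has just received. There are at most $R^2$ steps in total, so its stock of either colour never falls by more than $R^2\delta\le d$ below the level at which it was closed. Thus it never runs out of tickets, and it ends with at least $d$ tickets of the opposite colour.

After stage $R$, each conflict contains a closed vertex. A ticket moves at most one hop per step, so the range is $R^2$. Each stage takes $O(R^2\log\delta)$ rounds.
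\end{proof}

\subsection{Lotteries with compensation}\label{ssec:lottery}

Let $N=\lceil(R+1)\log\delta\rceil$. Each vertex is in at most $\delta+\dotsb+\delta^R\le2^N$ conflicts. The next lemma is the key to our results. It trades $K$ old tickets for $N$ new ones, where $K$ can be much larger than $N$, at an additive cost of $Kd$ tickets per vertex.

\begin{lemma}\label{lem:lottery}
Let $K$, $q$, and $d$ be positive integers, and let $\lambda\ge R$. Given a $(Kq,2Kd)$-allocation of range $\lambda$, we can find an $(Nq+Kd,\,d)$-allocation of range $(2N+1)\lambda$ in $O(NK\lambda)$ rounds.
\end{lemma}

\begin{proof}
A vertex that holds at least $2Kd$ old tickets is a \emph{player}. Each player keeps exactly $2Kd$ old tickets, and all other old tickets are discarded. Each issuer divides the remaining tickets that it has issued into at most $q$ \emph{batches} of size at most $K$, and orders each batch.

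There are two kinds of new tickets. For each batch, its issuer issues $N$ \emph{prizes}. Each player issues $Kd$ \emph{coins}, and initially holds them itself. Thus no vertex issues more than $Nq+Kd$ new tickets.

We hold draws $i=1,\dotsc,N$, during which some players retire. We maintain the following invariant:
\begin{quote}
Before draw $i$, each remaining player holds at least $2^{i-1}Kd$ coins of its own colour.
\end{quote}
In draw $i$, each batch puts up its $i$th prize, and we proceed as follows.
\begin{enumerate}
    \item For $t=1,\dotsc,K$, each batch whose prize is still unclaimed offers it to the holder of its $t$th ticket, provided that this ticket exists and its holder has not retired. A player accepts offers until it has accepted $d$ prizes in this draw, and refuses all further offers. It considers simultaneous offers in any order.
    \item For each prize that it accepted, a player pays $2^{i-1}$ coins per ticket of that batch to the holder of the ticket. The holder may be the player itself.
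    \item The players that accepted $d$ prizes in this draw retire.
\end{enumerate}
A player pays at most $2^{i-1}Kd$ coins, so it can pay with the coins that it held before the draw. All holders in a batch have the same colour and are within distance $\lambda$ of the issuer. Hence coins stay with vertices of their own colour, and each coin moves a distance of at most $2\lambda$ in a draw.

Consider a player $v$ that does not retire. It refused no offer in this draw. Therefore each of its $2Kd$ old tickets lies in a batch whose prize was claimed: either this happened before the turn of that ticket, or the prize was offered to $v$, which accepted it. It follows that $v$ receives $2^{i-1}\cdot2Kd=2^iKd$ coins, and the invariant is maintained.

After draw $N$, each remaining player holds at least $2^Nd$ coins of its own colour. It gives $d$ of them to each vertex with which it is in conflict. The new allocation consists of these coins and all accepted prizes.

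Each of these tickets is held by a vertex whose colour is opposite to that of the issuer, at distance at most $2N\lambda+R\le(2N+1)\lambda$ from it. Each conflict contains a player. If that player retired, it holds at least $d$ prizes. Otherwise, the other vertex of the conflict holds at least $d$ coins. Finally, each draw takes $O(K\lambda)$ rounds.
\end{proof}

Note that the vertices that hold many tickets after the lotteries need not be those that held many tickets before. Only the guarantee for each conflict is preserved.

\subsection{Pairs with little overlap}\label{ssec:pairs}

We now iterate Lemma~\ref{lem:lottery}. We will apply the result to graphs whose vertices are sets of at most $2m$ nodes, so we state it in a form that allows for the larger degree.

\begin{lemma}\label{lem:pairs}
Let $R\ge1$ and $\Delta\ge2$, and write $\Phi=\Phi(R,\Delta)$. There is an even integer $m=m(R,\Delta)$ with $2\le m\le\Phi^{O(1)}$ for which the following holds. If $\Gamma$ has maximum degree at most $2m\Delta$, then in $\Phi^{O(1)}$ rounds we can find a set of white--black pairs of vertices such that
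\begin{enumerate}[label=(\roman*),noitemsep]
    \item each vertex is in at most $m/2$ pairs,
    \item the two vertices of each pair are within distance $\Phi^{O(1)}$,
    \item in each conflict, at least one of the two vertices is in a pair.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider any degree bound $\delta\ge2$. Let $\alpha=\log(2R\delta)$, $\beta=\log(R\alpha)$, and $\Psi=\Phi(R,\delta)=2^{\sqrt{\alpha\beta}}$. Choose $K=\lceil\Psi\rceil$ and $j=\lceil2\sqrt{\alpha/\beta}\,\rceil$. For $0\le i\le j$, define
\[
    d_i=(2K)^i,\qquad \rho_i=6RK(3N)^{j-i},\qquad \lambda_i=R^2(3N)^{j-i}.
\]
We compute a $(\rho_id_i,d_i)$-allocation of range $\lambda_i$ for $i=j,j-1,\dotsc,0$.

For $i=j$ we can use Lemma~\ref{lem:fine}, since $d_j\ge2^{2\alpha}\ge R^2\delta$. To go from $i$ to $i-1$, we apply Lemma~\ref{lem:lottery} with $d=d_{i-1}$ and $q=2\rho_id_{i-1}$. In the resulting allocation, each vertex issues at most
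\[
    (2N\rho_i+K)\,d_{i-1}\le3N\rho_i\,d_{i-1}=\rho_{i-1}d_{i-1}
\]
tickets, and the range is $(2N+1)\lambda_i\le\lambda_{i-1}$. The total time is $O(R^3\log\delta+K\lambda_0)$.

We have $N\le2R\alpha=2^{\beta+1}$, and so $3N\le2^{4\beta}$. By~\eqref{eq:phi},
\[
    (3N)^j\le2^{8\sqrt{\alpha\beta}+4\beta}\le\Psi^{16}
    \qquad\text{and}\qquad
    6RK\le\Psi^3\cdot\Psi^2\cdot\Psi^2.
\]
Thus $\rho_0\le\Psi^{23}$, and both the range and the running time are $\Psi^{O(1)}$. In the final $(\rho_0,1)$-allocation, each vertex that holds a ticket chooses one such ticket and forms a pair with its issuer. This gives (iii), and each vertex is in at most $\rho_0+1\le\Psi^{24}$ pairs.

It remains to choose $m$. Let $a$ and $b$ be as in the definition of $\Phi(R,\Delta)$, and fix a constant $k$ with
\[
    k\ge1+24\sqrt{4k\log(8k)}.
\]
Set $m=2^{\lceil k\sqrt{ab}\rceil}$ and $\delta=2m\Delta$. Then
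\[
    \alpha\le a+2+k\sqrt{ab}\le4ka
    \qquad\text{and}\qquad
    \beta\le b+\log(4k)\le b\log(8k).
\]
Hence $\Psi\le\Phi^{\sqrt{4k\log(8k)}}$. This gives (ii) and the running time. It also gives $2\Psi^{24}\le\Phi^k\le m$, which is (i).
\end{proof}

\subsection{Groups with a safe reserve}\label{ssec:groups}

A single node cannot take part in $m/2$ pairs, but a group of $m$ nodes can. We now construct suitable groups. They cannot be formed without regard to the input, because breaking symmetry in general takes time that grows with $n$~\cite{Linial}. Instead, we show that a group can always either resolve its conflicts directly or find a local asymmetry that lets it merge.

Given a long-range matching, we say that a node is \emph{free} if it is in no pair. A free node is \emph{safe} if it has no free neighbour, and \emph{unsafe} otherwise. If we add pairs to the matching, a safe node never becomes unsafe.

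\begin{lemma}\label{lem:groups}
Let $m,D\ge2$ be integers, let $\ell=\lceil\log(2mD)\rceil$, and let $H$ be a $2$-coloured graph of maximum degree at most $D$. In $O(m^3\ell^2)$ rounds we can find a long-range matching of range $O(m^3\ell)$, and a partition of the free white nodes into groups, such that
\begin{enumerate}[label=(\roman*),noitemsep]
    \item each group has diameter $O(m^3\ell)$ and at most $2^{O(\ell^2)}$ members,
    \item each group that contains an unsafe node also contains at least $m$ safe nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
A group $P$ is stored as an ordered list, and its \emph{front} consists of its first $\min\{|P|,m\}$ members. A group is \emph{finished} if all nodes of its front are safe, and \emph{active} otherwise. Finished groups are never changed, so they stay finished. Property (ii) holds once all groups are finished.

We start with the empty matching and with one group for each white node. Then we perform iterations $i=0,1,\dotsc,\ell$. In each iteration, the active groups and their fronts are determined at the beginning, and two active groups are \emph{linked} if some free black node is adjacent to both fronts.
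\begin{enumerate}
    \item Each free black node that is adjacent to the front of an active group \emph{votes} for one such group. Let $p(P)\le mD$ be the number of votes for $P$. An active group $P$ is \emph{light} if $|P|\le p(P)$, and \emph{heavy} otherwise. Let $X$ be the set of active groups that are linked to a group of the other kind.
    \item Each active group $P\notin X$ matches its last $\min\{|P|,p(P)\}$ members with distinct nodes that voted for it, and removes these members from its list. Thus a light group outside $X$ disappears, and a heavy group outside $X$ matches all of its voters.
    \item Each heavy group in $X$ selects a linked light group. Each selected group forms a \emph{cluster} with the groups that selected it. Then each unselected light group in $X$ joins the cluster of a linked heavy group in $X$. So does each heavy group outside $X$ that is linked to a group in $X$; note that all groups linked to it are heavy.
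    \item Each cluster is merged into one group. We concatenate the lists, with a longest list first.
\end{enumerate}

\emph{Progress.}
Let $P$ be a heavy group outside $X$ that joins no cluster. All groups linked to $P$ are heavy and outside $X$. Each free black neighbour of the front of $P$ voted for $P$ or for one of these groups, and so it is matched in step~2. The new front of $P$ is contained in the old one, and hence $P$ is now finished.

Consequently, every group that is active after the iteration is a merged cluster. A cluster contains at least two groups of $X$, and these lost no members in step~2. By induction, each group that is active at the beginning of iteration $i$ has at least $2^i$ members. As $2^\ell>mD$, all active groups are heavy in iteration $\ell$. Then $X$ is empty, and all groups finish.

\emph{Sizes.}
Each group is linked to at most $mD^2$ others, and all groups of a cluster are within two links of its selected light group. Hence a cluster consists of $2^{O(\ell)}$ groups, and the final groups have $2^{O(\ell^2)}$ members.

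\emph{Distances.}
Suppose that all fronts have diameter at most $\varphi$ at the beginning of iteration $i$. Then the union of the old fronts in a cluster has diameter at most $5\varphi+8$.

The new front is contained in this union. Indeed, if a longest list has at least $m$ members, then the new front is the old front of that list. Otherwise every list in the cluster is contained in its old front. The first case always applies when $2^i\ge m$. Hence the diameters of the fronts can grow only during the first $\lceil\log m\rceil$ iterations. Starting from $\varphi=0$, they stay below $2\cdot5^{\lceil\log m\rceil}=O(m^3)$.

It follows that the largest distance between a member of a group and a node of its front increases by $O(m^3)$ per iteration. This gives the bounds on the diameter and on the range. It also shows that each iteration can be carried out in $O(m^3\ell)$ rounds.
\end{proof}

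\section{Main results}

We now put the tools together to prove Theorems \ref{thm:matching} and~\ref{thm:main}.

\subsection{Long-range matchings}\label{ssec:matching}

\thmmatching*

\begin{proof}
Let $H$ be the graph. Let $\Phi=\Phi(1,\Delta)$, let $m=m(1,\Delta)$ be as in Lemma~\ref{lem:pairs}, and let $\ell=\lceil\log(2m\Delta)\rceil$. Both $m$ and $\ell$ are $\Phi^{O(1)}$.

\paragraph{Setting up the reserves.}

Apply Lemma~\ref{lem:groups} to $H$. Then apply it again, with the colours exchanged, to the subgraph induced by the free nodes. The safe white nodes are isolated in this subgraph, so the second application does not match them. Remove all matched nodes from their groups.

Now the free nodes are partitioned into single-coloured groups, and each group with an unsafe node has at least $m$ safe nodes. In each such group, we designate $m$ safe nodes as the \emph{reserve} and call the other members \emph{ordinary}. We ignore the remaining groups. Every edge between free nodes joins two ordinary nodes.

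From now on, the \emph{size} of a group is its number of free members. We will match a reserve node only when its group has no free ordinary node left.

\paragraph{One phase.}

At the beginning of a phase, consider a group with $u\ge1$ free ordinary nodes. Its reserve is intact, so its size is $s=u+m$. It divides its free ordinary nodes into $\lceil u/m\rceil\le s/m$ \emph{teams} of at most $m$ nodes each. The teams and the value $s$ are fixed for the phase. We then repeat the following $2m$ times.
\begin{enumerate}
    \item A team \emph{participates} if it still has a free node and its group still has size at least $s/2$. Let $\Gamma$ be the graph of the participating teams, in which two teams are adjacent if $H$ has an edge between their free nodes. Its degree is at most $m\Delta$.
    \item Apply Lemma~\ref{lem:pairs} to $\Gamma$ with $R=1$. The teams of one group are in at most $(s/m)(m/2)=s/2$ pairs altogether.
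    \item Each group assigns a distinct free member to each of these pairs, which is possible by step~1. First, each team that is in a pair assigns one of its own free nodes to one of its pairs. The other pairs get any other free members of the group, with ordinary nodes used before reserve nodes.
    \item For each pair of teams, match the white node and the black node assigned to it.
\end{enumerate}

\paragraph{Analysis.}

Suppose that adjacent nodes $v$ and $w$ are both free at the end of a phase. We claim that the size of at least one of their groups has dropped below half of its value at the beginning of the phase. Otherwise, the teams of $v$ and $w$ participate in all $2m$ repetitions, and they are always adjacent in $\Gamma$. In each repetition, one of the two teams is therefore in a pair and loses a free node. The two teams started with at most $2m$ nodes in total, so no free node remains in them, a contradiction.

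The groups initially have size at most $S=2^{O(\ell^2)}$. If $v$ and $w$ were both free after $2\lceil\log S\rceil+1$ phases, one of their groups would have been halved more than $\log S$ times, and it would have no free member. Hence the matching is covering after $O(\ell^2)$ phases.

An edge of $\Gamma$ corresponds to a distance of $O(m^3\ell)$ in $H$. Therefore the running time and the range are both bounded by
\[
    O(\ell^2)\cdot2m\cdot O(m^3\ell)\cdot\Phi^{O(1)}=\Phi^{O(1)}=2^{O(\sqrt{\log\Delta\log\log\Delta})}.\qedhere
\]
\end{proof}

\subsection{Separating high loads from low loads}\label{ssec:separate}

For general $L$, we need to push high and low loads a distance of $R=\Theta(L)$ apart. Applying Theorem~\ref{thm:matching} to the $R$th power of $G$ would not give a polynomial bound, as that graph can have degree about $\Delta^R$. With four load values instead of three we can do better, because then every node can give or take a token without reaching an extreme value.

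\begin{lemma}\label{lem:separate}
Let $R\ge1$, and suppose that all nodes of $G$ have loads in $\{0,1,2,3\}$. In $\Phi(R,\Delta)^{O(1)}$ rounds we can move tokens so that all loads are still in $\{0,1,2,3\}$, and no node of load $3$ is within distance $R$ of a node of load $0$.
\end{lemma}

\begin{proof}
Let $\Phi=\Phi(R,\Delta)$ and $m=m(R,\Delta)$. Call $(v,w)$ a \emph{bad pair} if $v$ has load $3$, $w$ has load $0$, and $\dist(v,w)\le R$. Every move below takes one token from a node of load at least $2$ to a node of load at most $1$, and simultaneous moves involve distinct nodes. Hence no node ever acquires load $0$ or $3$, and no new bad pair appears.

\paragraph{Forming blocks.}

Let $H$ be the $2$-coloured graph whose white nodes are the nodes of load $3$, whose black nodes are the nodes of load $0$, and whose edges are the bad pairs. Apply Lemma~\ref{lem:groups} to $H$ with $D=\Delta^{R+1}$. Here $\ell=O(\log m+R\log\Delta)$, so by~\eqref{eq:phi} the running time and the diameters of the groups in $G$ are $\Phi^{O(1)}$. In each matched pair, move a token from the white node to the black node.

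Call a group with at least $m$ members a \emph{seed}. If $(v,w)$ is still a bad pair, then $v$ is unsafe, and so it lies in a seed. Each node that is in no seed but is within distance $R$ of a seed joins one such seed. We then cut each enlarged seed into \emph{blocks} of at least $m$ and fewer than $2m$ nodes. The blocks are disjoint and have diameter $\Phi^{O(1)}$.

Let $\Gamma$ be the graph of the blocks, in which two blocks are adjacent if $G$ has an edge between them. Its degree is at most $2m\Delta$. If $(v,w)$ is a bad pair, then every node on a shortest path from $v$ to $w$ is in a block. Hence the blocks of $v$ and $w$ are within distance $R$ in $\Gamma$.

\paragraph{Exchanging tokens.}

Repeat the following $4m$ times.
\begin{enumerate}
    \item As long as a block has two nodes whose loads differ by at least $2$, move a token from the higher to the lower one. This terminates because the sum of the squared loads decreases. One member of the block computes the outcome for the whole block.
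    \item Colour a block white if at least half of its nodes have load at least $2$, and black otherwise. Apply Lemma~\ref{lem:pairs} to $\Gamma$.
    \item For each pair, move one token from the white block to the black block. A white block uses distinct nodes of load at least $2$, starting with those of load $3$. A black block uses distinct nodes of load at most $1$, starting with those of load $0$.
\end{enumerate}
Step~3 is possible because each block is in at most $m/2$ pairs and has at least $m/2$ suitable nodes.

\paragraph{Analysis.}

Suppose that $(v,w)$ is a bad pair at the end, and hence throughout. After step~1 of any repetition, all loads in the block of $v$ are at least $2$, and all loads in the block of $w$ are at most $1$. The two blocks are thus white and black, respectively, and they form a conflict in $\Gamma$. One of them is in a pair.

Therefore, in each repetition, the block of $v$ loses a node of load $3$ or the block of $w$ loses a node of load $0$. This cannot happen $4m$ times, as the two blocks have fewer than $4m$ nodes in total. The running time is $4m\cdot\Phi^{O(1)}=\Phi^{O(1)}$.
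\end{proof}

\subsection{Discrete load balancing with arbitrary loads}\label{ssec:main}

\thmmain*

\begin{proof}
Let $R=3L$ and $\Phi=\Phi(R,\Delta)$.

\paragraph{Building a baseline.}

For $i=2,3,\dotsc,L$, we compute a load vector $y_i$, obtained from $\min\{x,i\}$ by moving tokens, and a function $g_i\colon V\to[0,i-2]$ such that
\begin{align}
    y_i(v)-\lfloor g_i(v)\rfloor&\in\{0,1,2\} &&\text{for each node } v,\label{eq:band}\\
    |g_i(u)-g_i(v)|&\le(i-2)/R &&\text{for each edge } \{u,v\}.\label{eq:slope}
\end{align}
We start with $y_2=\min\{x,2\}$ and $g_2=0$.

For $i\ge3$, each node with $x(v)\ge i$ releases one more token. Let $z(v)$ be $y_{i-1}(v)-\lfloor g_{i-1}(v)\rfloor$, plus $1$ if $x(v)\ge i$. Then $z(v)\in\{0,1,2,3\}$. Apply Lemma~\ref{lem:separate} to the loads $z$, and let $z'$ be the result. Let $A$ be the set of nodes with $z'(v)=3$, and define
\[
    \psi(v)=\max\{0,\,1-\dist(v,A)/R\},\qquad
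    g_i=g_{i-1}+\psi,\qquad
    y_i=\lfloor g_{i-1}\rfloor+z'.
\]
Here $\psi(v)=0$ if no node of $A$ is within distance $R$ of $v$, so $\psi$ can be computed in $R$ rounds.

The function $\psi$ takes values in $[0,1]$ and changes by at most $1/R$ along an edge. This gives the bounds on $g_i$ and~\eqref{eq:slope}. For~\eqref{eq:band}, let $e(v)=\lfloor g_i(v)\rfloor-\lfloor g_{i-1}(v)\rfloor\in\{0,1\}$, so that $y_i(v)-\lfloor g_i(v)\rfloor=z'(v)-e(v)$. There are three cases:
\begin{itemize}[noitemsep]
    \item If $z'(v)=3$, then $\psi(v)=1$, and so $e(v)=1$.
    \item If $z'(v)=0$, then $\psi(v)=0$ by Lemma~\ref{lem:separate}, and so $e(v)=0$.
    \item If $z'(v)\in\{1,2\}$, then either value of $e(v)$ will do.
\end{itemize}

Write $y=y_L$ and $h=\lfloor g_L\rfloor$. All tokens have now been released, and $0\le h\le y\le h+2\le L$. By~\eqref{eq:slope}, $g_L$ changes by less than $1/3$ along an edge. Hence $|h(u)-h(v)|\le1$ whenever $\dist(u,v)\le3$.

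\paragraph{Removing differences of three.}

Colour a node white if $y(v)=h(v)+2$ and black if $y(v)=h(v)$. Join each white node to all black nodes within distance $3$. This is a $2$-coloured graph of degree at most $\Delta^4$. Apply Theorem~\ref{thm:matching} to it, move a token from the white node to the black node of each pair, and update $y$.

All matched nodes now have $y(v)=h(v)+1$. As the matching is covering, no node with $y=h+2$ is within distance $3$ of a node with $y=h$. We still have $h\le y\le h+2$, and therefore
\begin{equation}\label{eq:two}
    |y(u)-y(v)|\le2\qquad\text{whenever }\dist(u,v)\le3.
\end{equation}

\paragraph{Removing differences of two.}

Let $H$ consist of the edges of $G$ whose endpoints differ in load by $2$, together with their endpoints. Colour the higher endpoint of each such edge white and the lower endpoint black. No node gets both colours, since two of its neighbours would then differ by $4$, contrary to~\eqref{eq:two}. Apply Theorem~\ref{thm:matching} to $H$, and move a token from the white node to the black node of each pair. The resulting load vector $y'$ is our output.

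Each matched node $v$ is an endpoint of an edge of $H$, and the two endpoints of that edge had the loads $y'(v)+1$ and $y'(v)-1$ in $y$. In particular, $0\le y'\le L$.

Suppose that $y'(u)\ge y'(v)+2$ for some edge $\{u,v\}$ of $G$. If neither endpoint is matched, then by~\eqref{eq:two} this is an edge of $H$, which is impossible because the matching is covering. So at least one endpoint is matched. By the previous paragraph, there is a node $u^*$ within distance $1$ of $u$ with $y(u^*)\ge y'(u)$, where the inequality is strict if $u$ is matched. Likewise, there is a node $v^*$ within distance $1$ of $v$ with $y(v^*)\le y'(v)$, where the inequality is strict if $v$ is matched. Then $y(u^*)-y(v^*)\ge3$ and $\dist(u^*,v^*)\le3$, contrary to~\eqref{eq:two}.

Hence $y'$ is a feasible output. The flow $f$ is the sum of the flows of all moves.

\paragraph{Running time.}

We apply Lemma~\ref{lem:separate} fewer than $L\le\Phi^2$ times. We apply Theorem~\ref{thm:matching} twice, to graphs of degree at most $\Delta^4$ whose edges have length at most $3$ in $G$. The total time is $\Phi^{O(1)}$. For $R=3L$ we have $a=O(\log(L\Delta))$ and $b=O(\log(L\log\Delta))$, which gives the claimed bound.
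\end{proof}

\section{Conclusions}

We have shown that in the deterministic LOCAL model, with running times independent of $n$,
\begin{itemize}[noitemsep]
    \item discrete load balancing takes $\poly(L,\Delta)$ rounds for all $L$ and $\Delta$,
    \item for $L=\Delta^{o(1)}$ it takes $\Delta^{o(1)}$ rounds, and so it is strictly easier than bipartite maximal matching, token dropping, and stable orientation.
\end{itemize}

We do not know whether our bounds are tight. The main question is now whether $\poly(L,\log\Delta)$ rounds suffice, as they do in the fractional case. This is open already for $L=2$. In our algorithm the obstacle is that a coin travels from a winner to a loser through their common issuer, so the range is multiplied at every level of the recursion.

A related question is the trade-off between range and time for covering long-range matchings. Range $1$ requires $\Omega(\Delta)$ rounds, while range $\Delta^{o(1)}$ can be achieved in $\Delta^{o(1)}$ rounds. It would be interesting to know what is possible with a large constant range. Finally, our algorithm uses large messages, and it remains open whether the same running time can be achieved in the CONGEST model.

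\end{document}
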